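# The Optimal Catalog Size of Homogeneous Distributed Video-on-Demand with Playback Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed video-on-demand system, each of $n$ boxes stores $d$ videos' worth of data, uploads at $u$ times the playback rate, and downloads through $c\ge2$ connections at a time. Viennot et al. gave a catalog of $\Omega(dn/\log_u d)$ videos against adversarial requests when $u\ge\max\{1+1/c,\mu\}$, where $\mu$ is the growth factor of swarms.

We determine the optimal catalog size for identical reliable boxes that upload only what they store or watch. Videos are coded separately and watched to the end, and the start-up delay may be any constant independent of $n$ and of the video length. Let $u\ge1+1/c$, and cut videos into $s$ stripes, with $s$ a multiple of $c$. For $\mu\le uc-1$ the optimum is
$$\Theta\left(\frac{dn}{\frac{u}{u-1}+\log_b d}\right),$$
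where $b=1+s(u-1)$ with replication and $b=u^s$ with coding. For every $\mu<uc$, it is asymptotic to $dn/\log_b d$ as $d\to\infty$. With coding and $s=O(\log d)$ stripes the logarithm disappears, without additional simultaneous connections. The catalog then comes arbitrarily close to $4(u-1)dn/u^2$ for $u\le2$ and to $dn$ for $u\ge2$, and neither value can be exceeded.

**Key-words:** video-on-demand, catalog size, peer-to-peer

## 1 Introduction

### 1.1 Background

A fully distributed video-on-demand service has no server. Its videos are spread over the $n$ set-top boxes of its users, each offering storage for $d$ videos and an upload of $u$ video streams. The number $m$ of distinct videos on offer is the *catalog size*.

Storage alone would allow $m=dn$, but bandwidth forces redundancy. An adversary who knows the placement can request many videos that sit on the same boxes. It can also keep these boxes busy by making them watch, and therefore forward, something else. We ask how much redundancy is needed when a box downloads through only $c$ connections at a time.

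### 1.2 Related Work

Suh et al. [5] introduced the server-free architecture, and Boufkhad et al. [3] studied its catalog size for pairwise distinct requests. Our starting point is the main theorem of Viennot et al. [1, Theorem 3]. It concerns reliable boxes whose storage is proportional to their upload, and *swarms* (sets of viewers of one video) that grow by a factor at most $\mu$ per time step. For $c\ge2$ and $u\ge\max\{1+1/c,\mu\}$, it gives catalog size $\Omega(dn/\log_u d)$, using $c$ stripes per video, random allocation and maximum flow.

The same authors later dropped the condition $u\ge\mu$ [2]. By preloading one stripe, they handle every $u>1$, provided that $c$ is at least of order $\mu^2/(u-1)$. Their catalog is again of order $dn/\log d$, with a constant depending on $u$ and $\mu$. Simulations appear in [4]. We know of no better guarantee for adversarial requests. Where linear catalogs are possible, we know of no upper bound other than $dn$. Tan and Massoulié [6] and Reddy et al. [7] study placement under random demand, with a server to absorb rejected requests.

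Several of our tools come from elsewhere. The allocation and the use of flows are those of [1], and the round-based model and staggered downloads are adapted from [2]. Worst-case retrieval through expansion also underlies batch codes [9]. Sanders et al. [8] use coding to reduce redundancy in parallel disks. Our swarms combine batching [11] with forwarding trees in the style of SplitStream [10].

### 1.3 Contribution

We let the number $s$ of stripes be any multiple of $c$. The setting of [1, 2] is $s=c$. A larger $s$ means smaller stored pieces, read in turn through the same $c$ connections. Put
$$
b=\begin{cases}1+s(u-1)&\text{with replication,}\\ u^s&\text{with coding,}\end{cases}
\qquad
\varphi(u)=\begin{cases}4(u-1)/u^2&\text{if }u\le2,\\ 1&\text{if }u\ge2.\end{cases}
$$
For homogeneous systems with $u\ge1+1/c$, in the model of Section 2, we prove the following.

- **Tight catalog size.** For $\mu\le uc-1$, the optimum is $\Theta\big(dn/(\frac u{u-1}+\log_b d)\big)$, with absolute constants. At $s=c$ and $u=1+1/c$, the right number of copies per video is thus $\Theta(c+\log d)$, where [1] uses order $c\log d$.
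- **Exact leading constant.** For $\mu<uc$ and $d\to\infty$, the optimum is $(1+o(1))\,dn/\log_b d$. With coding and $s=c$, this is $c$ times $dn/\log_u d$.
- **No logarithmic loss.** For $\mu<uc$, coding with $s=O(\log d)$ achieves $(1-\varepsilon)\varphi(u)dn$. No choice of $s$ beats $\varphi(u)dn$. For fixed $u$, a catalog of size $\Omega(dn)$ requires $s=\Omega(\log d)$.
- **Nearly the full range of growth.** These results replace $\mu\le u$ by $\mu<uc$. No linear catalog exists for $\mu>uc+1$.

Unlike [1], these statements assume that viewers watch to the end, and they allow a start-up delay of several rounds. For $\mu<u$, Theorem 4 also improves the catalog when viewers may zap, with a one-round delay if $s=c$. It requires the growth bound at every position in the video. Theorem 5 extends the coded scheme to proportionally heterogeneous systems in which every box has upload at least $1+1/c$. We do not treat poorer boxes, which [1] handles by relaying. Our upper bounds do not cover relays, or codes that mix different videos.

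Section 2 gives the model, Section 3 the upper bounds and Section 4 the scheme. Three lemmas are proved in Appendix A.

## 2 Model

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Number of boxes, catalog size |
| $u$, $d$ | Upload and storage of a box |
| $c$ | Download connections per round |
| $s$, $L=s/c$ | Stripes per video, rounds per block |
| $\sigma=s(u-1)$ | Spare upload, in packets per $L$ rounds |
| $k$ | Storage used by one video, in videos |
| $T$, $\Delta$ | Video length and start-up delay, in rounds |
| $\mu$, $\nu$ | Bounds on swarm growth |

*Table 1: Key parameters.*

**Video system.** There are $n$ boxes, which never fail. Except in Section 4.5 they are identical, with upload $u$ and storage $d\ge1$.

**Connections.** Time runs in rounds, and playback consumes $c\ge2$ packets per round. In one round a box receives at most $c$ packets and sends at most $uc$. We assume throughout that $uc$ is an integer and that $u\ge1+1/c$. A packet can be forwarded from the round after its reception. Connections may change between rounds.

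**Video data.** A video lasts $T$ rounds and is cut into *blocks* of $s=Lc$ packets, where $L$ divides $T$. Rounds are grouped into *periods* of length $L$. Stripe $i$ consists of the $i$th packet of every block. A *coded stripe* also has one packet per block, which may be any function of that block. Packets are elements of a sufficiently large finite field.

Each box statically stores at most $ds$ stripes, and $ds$ is an integer. An allocation is *replicated* if it stores plain stripes, and *coded* if it may store coded ones.

**Playback caching.** A box receives only packets of the video it has requested, computed from what the sender holds of that video. It keeps the data of each block until $T$ rounds after playing it. This cache is not counted in $d$.

**Video scheme.** A box that makes a request in round $a$ may download from round $a+1$. It must know block $j=0,1,\dots$ by the end of round $a+\Delta+jL$. Its next request comes no earlier than round $a+\Delta+T$. Fix $\mu>1$ and an integer $\nu\ge1$. For each video, the number $f(t)$ of requests in rounds $(t-T,t]$ satisfies
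$$f(t+1)\le\mu f(t)+\nu.\tag{1}$$

A *scheme* is an allocation together with an online scheduler, whose decisions do not depend on the contents of the videos. It must meet all deadlines for every infinite sequence of requests obeying these rules. In particular, the adversary may know all its choices.

A ratio $\kappa$ is *achievable* if there is a $\Delta$ such that, for all large $n$ and all $T$, some scheme has $m\ge\kappa n$. We write $\kappa^*$ for the supremum of achievable ratios. There is one such value for replicated and one for coded allocations, and $b$ is always the corresponding base. Note that $\sigma\ge1$ and $b\ge2$.

## 3 Necessary Conditions

### 3.1 Maximal Swarm Growth

**Theorem 1.** *If $\mu>uc+1$, then $\kappa^*=0$.*

**Proof.** Suppose that $m\ge\kappa n$ with $\kappa>0$, and take $T\ge n$. Some video has at most $ds/\kappa$ stored stripes. By (1), all boxes may request it within $\lceil\log_\mu n\rceil$ rounds of the first request. The number of boxes holding any of its data grows by a factor at most $uc+1$ per round. Hence $n\le(ds/\kappa)(uc+1)^{\log_\mu n+1+\Delta}$, which fails for large $n$. ∎

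### 3.2 Redundancy versus Catalog Size

For a video $v$ and a set $S$ of boxes, define the *deficit*
$$\delta_v(S)=\big(s-\#\{\text{distinct stripes of $v$ stored outside }S\}\big)_+ .$$
For a set or multiset $R$ of videos, let $\delta(R,S)=\sum_{v\in R}\delta_v(S)$.

**Lemma 1.** *Consider schemes with fixed delay, $T=Ln$ and $m\ge\kappa n$, where $\kappa>0$. Uniformly over all sets $S$ of boxes and all sets $R$ of at most $n-|S|$ videos,*
$$\delta(R,S)\le\sigma|S|+O(\log n).$$

**Proof.** Choose a video $v_0$ with $O(1)$ stored stripes. Removing it from $R$ changes the left side by at most $s$. Let all boxes of $S$ request $v_0$ within $O(\log n)$ rounds. At the same time, let distinct boxes outside $S$ request the videos of $R$. All downloads end within $Ln+O(\log n)$ rounds, during which a box sends at most $usn+O(\log n)$ packets.

All but $O(1)$ boxes of $S$ must receive $sn$ packets. These come from $S$ or from the $O(1)$ boxes storing stripes of $v_0$. A video $v\in R$ has a single viewer, who recovers its $sn$ packets from the stripes stored outside $S$ and the packets received from $S$. By counting, at least $n\delta_v(S)$ packets come from $S$. Therefore
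$$sn(|S|-O(1))+n\,\delta(R,S)\le(|S|+O(1))(usn+O(\log n)).$$
Dividing by $n$ gives the claim. ∎

**Theorem 2.** *If $\kappa>0$ is achievable, then $k=d/\kappa$ satisfies*
$$k\ge1/\varphi(u)\qquad\text{and}\qquad kb^k\ge d.$$

**Proof.** Let $D_v$ be the number of stored stripes of $v$, counting copies. Its average is at most $ks$. Since $D_v\ge s$, we have $k\ge1$, which is the first bound for $u\ge2$.

For $u\le2$, put $y=u/(2k)$, so that $y\le1/k\le\min\{1,\kappa\}$. Choose $R$ and the complement of $S$ independently and uniformly, both of size $\lfloor yn\rfloor$. Then $\mathbb E\,\delta_v(S)\ge s-yD_v$, so $\mathbb E\,\delta(R,S)\ge\lfloor yn\rfloor s(1-yk)$. Lemma 1 gives $y(1-yk)\le(u-1)(1-y)$. This simplifies to $u^2/(4k)\le u-1$.

For the second bound, let $r=1$ with replication and $r=s$ with coding. In both cases $b=(1+\sigma/r)^r$. Each video has a set of at most $rD_v/s$ boxes whose inclusion in $S$ forces $\delta_v(S)\ge r$. With replication, take the holders of its rarest stripe. With coding, take all its holders.

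Fix $0<x<r/(r+\sigma)$ and put each box in $S$ independently with probability $x$. Let $Z$ count the videos with $\delta_v(S)\ge r$. By convexity, $\mathbb EZ\ge mx^{rk}$. With probability $1-o(1)$ we have $r(n-|S|)\ge\sigma|S|+\Omega(n)$, and Lemma 1 then forces $Z<n-|S|$. Since $Z\le dn$ always, $\mathbb EZ\le n+o(n)$. Thus $\kappa x^{rk}\le1$. Letting $x\to r/(r+\sigma)$ gives $d/k\le b^k$. ∎

## 4 An Optimal Video Scheme

### 4.1 Random Allocation

Let $k\ge1$ with $D=ks$ an integer, and let $m=\lfloor dn/k\rfloor$. With replication, $k$ is an integer and each stripe has $k$ copies. With coding, each video has $D$ Reed–Solomon coded stripes, any $s$ of which determine it. As in [1], we map these $mD$ stripes to the $dsn$ storage slots by a uniformly random injection.

For a nonempty set $S$ of boxes, let $x$ be its share of the total storage and let $w=\max\{|S|,xn\}$. In a homogeneous system, $x=|S|/n$ and $w=|S|$. Summing over the whole catalog, put
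$$E_j(S)=\sum_v(\delta_v(S)-j)_+ .$$
Bounding this one quantity handles all sets of requests at once.

**Lemma 2.** *Let $0<\beta\le1/4$. Each of the following holds with probability $1-O(1/n)$, simultaneously for all nonempty $S$.*

*(a) With replication, let $\omega\ge1$, $\rho>0$ and $k\ge\log_{\omega+\rho}d+11(1+s/\rho)/\beta$. Then $E_j(S)\le\beta w$, where $j$ is the largest integer in $[0,s]$ with $j\le(\omega j+\rho)x$.*

*(b) With coding, let $(1-\beta)k\ge\log_{u^s}d+\frac{8u}{\beta(u-1)}$. Then $E_0(S)\le\beta w$ whenever $x<1/u$.*

*(c) With coding, let $k_0>1/\varphi(u)$ and $D=\lceil k_0s\rceil$. Let $\gamma>0$ be small enough in terms of $u$ and $k_0$, and let $s\ge C\ln(2d)$ for a suitable $C=C(u,k_0,\gamma)$. Then $E_j(S)\le\gamma sw$ whenever $x<1/u$, where*
$$j=s\,\frac{((u-1)x-2\gamma)_+}{1-x}<s.$$

### 4.2 Maximum Flow Scheduler

Regard the download connections of a box as $c$ numbered *channels*. A *timetable* specifies two kinds of demands for each period. No channel belongs to two demands.

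- A *head* is a set of $c$ channels, possibly at different boxes. It must receive the packets of one block from $s$ distinct stored stripes, in any order.
- A *link* is one channel that must receive at most one packet per round from a cache. It has a set of *eligible* boxes. Each of them holds every such packet when it is needed, provided that all earlier rounds were served.

The timetable also divides each link fractionally among its eligible boxes. The *load* $\ell_i$ is $L$ times the total fraction given to box $i$, and $\ell(S)=\sum_{i\in S}\ell_i$. Let $R$ be the multiset of the videos of the heads. There are $cn$ channels, so
$$\ell(S)\le s(n-|R|).\tag{2}$$

**Lemma 3.** *Let box $i$ have upload $u_i$, with $u_ic$ an integer. All demands of a period can be served if every set $S$ of boxes satisfies*
$$\delta(R,S)+\ell(S)\le s\sum_{i\in S}u_i.\tag{3}$$

The next lemma says that a swarm can grow by a factor of almost $uc$ per round while nearly all its members upload barely more than one stream.

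**Lemma 4.** *Let $0<\beta\le1/4$, $\mu<uc-2\beta$ and $\xi>0$. There are a delay $\Delta=\Delta(u,c,s,\mu,\nu,\beta,\xi)$ and an online timetable whose service meets all deadlines, with the following properties. In every period each video has at most one head, and all $i$ and $S$ satisfy*
$$\ell_i\le us-\beta L,\qquad \ell(S)\le s|S|+\xi n.\tag{4}$$

One inequality joins the three lemmas. If each video has at most $q$ heads, then $\delta(R,S)\le j|R|+qE_j(S)$ for every real $j\in[0,s]$. By (2),
$$\delta(R,S)+\ell(S)\le jn+(1-j/s)\,\ell(S)+qE_j(S).\tag{5}$$
For $j=s$ the right side is $sn$. So (3) always holds when $x\ge1/u$, and only sets with $x<1/u$ need to be checked.

### 4.3 Catalog Size

**Theorem 3.** *Consider a homogeneous system with $c\ge2$, $u\ge1+1/c$ and $\mu<uc$. With probability $1-O(1/n)$, random allocation gives a scheme with the following catalog size. Its start-up delay is independent of $n$ and $T$.*

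*(a) For any $0<\beta\le1/4$ with $\mu<uc-2\beta$, with replication or with coding, $m=\lfloor dn/k\rfloor$, where*
$$k=\left\lceil\frac{\log_b d}{1-2\beta}+\frac{22\,u}{\beta(u-1)}\right\rceil .$$

*(b) For any $0<\varepsilon<1$, with coding, $m\ge\lfloor(1-\varepsilon)\varphi(u)dn\rfloor$, provided that $s\ge C\ln(2d)$ for a suitable $C=C(u,c,\mu,\varepsilon)$.*

**Proof.** We use the timetable of Lemma 4 and check (3) for nonempty $S$ with $x<1/u$. By (4) and (5), either of the following conditions suffices:
$$E_0(S)\le\beta L|S|,\tag{6}$$
$$j(n-|S|)+\xi n+E_j(S)\le\sigma|S|\quad\text{for some }j\in[0,s].\tag{7}$$

*Part (a).* Take $\xi=\beta/(1+\sigma)$. With coding, Lemma 2(b) applies and gives (6).

With replication, take $\omega=1$ and $\rho=\sigma-2\beta$. Since $\sigma\ge1$, we have $\rho\ge(1-2\beta)\sigma\ge\sigma/2$. Hence $1+s/\rho\le2u/(u-1)$, and concavity gives $\ln(1+\rho)\ge(1-2\beta)\ln b$. So Lemma 2(a) applies. If its index $j$ is zero, we get (6). Otherwise $j(n-|S|)\le\rho|S|$ with $j\ge1$. This implies $n\le(1+\sigma)|S|$, and so $\xi n\le\beta|S|$. The left side of (7) is then at most $(\rho+2\beta)|S|=\sigma|S|$.

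*Part (b).* Fix $\beta$ as in (a), and fix $k_0$ strictly between $1/\varphi(u)$ and $1/((1-\varepsilon)\varphi(u))$. For large $s$, the choice $D=\lceil k_0s\rceil$ gives the stated catalog. Apply Lemma 2(c) with $\gamma\le\beta/c$, and take $\xi=\gamma s$. If $j=0$, then (6) holds because $\gamma s\le\beta L$. Otherwise $j(n-|S|)=\sigma|S|-2\gamma sn$, and (7) holds. ∎

**Corollary 1.** *Let $c\ge2$ and $u\ge1+1/c$, with replication or with coding.*

1. *If $\mu\le uc-1$, then $\kappa^*=\Theta\big(d/(\frac u{u-1}+\log_b d)\big)$, with absolute constants.*
2. *If $\mu<uc$ and $d\to\infty$ with the other parameters fixed, then $\kappa^*\sim d/\log_b d$.*
3. *We always have $\kappa^*\le\varphi(u)d$. With coding, $\mu<uc$ and $s\ge C(u,c,\mu,\varepsilon)\ln(2d)$, we have $\kappa^*\ge(1-\varepsilon)\varphi(u)d$.*

**Proof.** The lower bounds follow from Theorem 3, with $\beta=1/4$ for item 1 and $\beta$ arbitrarily small for item 2. For the upper bounds, Theorem 2 gives $k\ge1/\varphi(u)\ge u/(4(u-1))$ and $k+\log_bk\ge\log_bd$. Since $b\ge2$, the latter yields both $k\ge\frac12\log_bd$ and $k\ge(1-o(1))\log_bd$. ∎

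### 4.4 Zapping and Short Start-up Delay

Consider the following variant of the model. At the end of any period, a box may abandon its video and request another one. Its cache stays available during the next period. A viewer downloads block $j$ in its $(j+1)$th period. Thus $\Delta=L$, which is one round when $s=c$.

Departures can leave many viewers with nobody ahead of them, so growth is now bounded at every position. A similar hypothesis appears in the proof of Claim 2 of [1]. For each video, let $f_t(j)$ count the boxes downloading a block of index at least $j$ in period $t$. We replace (1) by
$$f_{t+1}(j)\le\mu f_t(j)+\nu\qquad\text{for all }t,j.$$

**Theorem 4.** *In this variant, let $\mu<u$. As $d\to\infty$ with the other parameters fixed, random allocation achieves catalog size $(1-o(1))\,dn/\log_{b'}d$ with probability $1-O(1/n)$. Here $b'=\mu+s(u-\mu)$ with replication and $b'=u^s$ with coding. With coding and $s\ge\ln d$, it achieves $\Omega(dn)$, with a constant depending only on $u,\mu,\nu$.*

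Both bases are strictly larger than $u$.

**Proof.** For each video, the $\nu$ most advanced viewers are heads, and the channels of the others are links. Among the viewers needing a block of index at least $j$ in period $t+1$, at most $\mu f_t(j)$ are not heads. Each of the $f_t(j)$ boxes counted in period $t$ holds all blocks up to $j$. Assigning links greedily, by decreasing block index, therefore gives each box at most $\mu c$ links. Hence $\ell_i\le\mu s$.

Take $0<\beta\le\min\{1/4,(u-\mu)/\nu\}$ and use (5) with $q=\nu$. With coding, Lemma 2(b) and $j=0$ give (3). With replication, apply Lemma 2(a) with $\omega=\mu$ and $\rho=s(u-\mu)-\nu\beta>0$. The right side of (5) is at most
$$\big((\mu j+\rho)+(s-j)\mu+\nu\beta\big)|S|=us|S|.$$
The claims follow from the bounds on $k$ in Lemma 2, taking $\beta$ arbitrarily small for the asymptotic ones. ∎

### 4.5 Heterogeneous Capacities

Now let box $i$ have upload $u_i$ and storage $d_i=du_i/u$, where $u$ and $d$ are the averages, and where $u_ic$ and $d_is$ are integers.

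**Theorem 5.** *Suppose that $u_0=\min_i u_i\ge1+1/c$. The coded case of Theorem 3(a) holds if $\mu<u_0c-2\beta$. The coded case of Theorem 4 holds if $\mu<u_0$.*

**Proof.** Use the same timetables with $u_0$ in place of $u$. Let $q=1$ in the first case. In the second, let $q=\nu$ and take $\beta\le\min\{1/4,(u_0-\mu)/\nu\}$. In both cases,
$$u_is-\ell_i\ge(u_i-u_0)s+q\beta\ge q\beta\,u_i/u_0\ge q\beta\max\{1,u_i/u\}.$$
Since $\sum_{i\in S}u_i=uxn$, the set $S$ has unused capacity at least $q\beta w$. If $x<1/u$, Lemma 2(b) gives $\delta(R,S)\le q\beta w$, and (3) follows. If $x\ge1/u$, the right side of (3) is at least $sn$, and we use (5) with $j=s$. ∎

## 5 Conclusion

In a homogeneous system with playback caching, redundancy has two sources. The term $\log_b d$ comes from the coarseness of the stripes, and coding with logarithmically many stripes removes it. The term $u/(u-1)$ comes from swarms that occupy the upload of the boxes storing other videos, and no number of stripes removes it.

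The range $uc\le\mu\le uc+1$ remains open, as does the effect of relays and of codes across videos. Our scheduler is centralized, and we do not know whether a distributed one can reach the same catalog.

## Appendix A

### Random allocation

**Proof of Lemma 2.** Fix $S$, and consider for each stored stripe the indicator that it falls in $S$. These indicators are coordinates of a uniformly permuted 0/1 vector. We use two consequences.

First, they are negatively associated [12]. In particular, for nonnegative nondecreasing functions of disjoint sets of indicators, the expectation of the product is at most the product of the expectations.

Second, any $r$ of them all equal 1 with probability at most $x^r$. Let $X$ count the stored stripes of one video that fall in $S$. Expanding the product gives
$$\mathbb E z^X\le(1-x+zx)^D\qquad(z\ge1).\tag{8}$$

*Reduction to one video.* Suppose that $B>0$ and that $j$, which may depend on $S$, satisfies
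$$\mathbb E\,(e/x)^{3(\delta_v(S)-j)_+/B}\le1+x/d.\tag{9}$$
The deficit is nondecreasing in the indicators of $v$, and $m\le dn$. Therefore
$$\mathbb E\,(e/x)^{3E_j(S)/B}\le e^{xn}\le(e/x)^w.$$
By Markov's inequality,
$$\Pr[E_j(S)>Bw]\le(x/e)^{2w}\le\left(\frac{|S|}{en}\right)^{2|S|}.$$
The last step holds because $x\le w/n$ and $z\mapsto(z/en)^z$ decreases on $(0,n]$. Summing over $S$ bounds the failure probability by $\sum_{r=1}^n(r/en)^r=O(1/n)$. It remains to prove (9) in each case.

*Case (a).* Take $B=\beta$ and $A=1+s/\rho$. For an integer $i$ with $j<i\le s$, we have $1/x>\omega+\rho/i$. Bernoulli's inequality gives
$$x^i\le\frac1{\omega+\rho},\qquad x^{-A}\ge1+\frac si\ge2.$$
In particular, both $e/x$ and $es/i$ are at most $x^{-3A}$. Hence
$$\Pr[\delta_v(S)\ge i]\le\binom si x^{ki}\le x^{(k-3A)i}.$$
Since $k-3A-9A/\beta\ge\log_{\omega+\rho}d+A+1$, the left side of (9) is at most
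$$1+\sum_{j<i\le s}x^{(k-3A-9A/\beta)i}\le1+\sum_{i\ge1}\frac{x}{2^id}=1+\frac xd .$$

*Case (b).* Take $B=\beta$, $j=0$ and $A=u/(u-1)$. Since $x<1/u$, we have $x^{-A}\ge u^A\ge e$. Thus $e/x\le x^{-2A}$ and $1/\beta\le x^{-A/\beta}$. A positive deficit requires $X>D-s$. Applying (8) with $z=1/(\beta x)$,
$$\Pr[X>D-s]\le z^s\big(x(1+\beta(1-x))\big)^D\le z^sx^{(1-\beta)D},$$
where we used $1+\beta(1-x)\le e^{\beta(1-x)}\le x^{-\beta}$. As $\delta_v(S)\le s$, the left side of (9) is at most
$$1+x^{s((1-\beta)k-7A/\beta-1)}\le1+x^{s(\log_{u^s}d+1)}\le1+x/d.$$

*Case (c).* Take $B=\gamma s$ and $Q(y)=k_0y^2-uy+u-1$. This polynomial is positive on $[0,1]$. For $u\le2$ its discriminant is negative, and for $u\ge2$ it equals $(k_0-1)y^2+(1-y)(u-1-y)$. Require $3\gamma\le\min_{[0,1]}Q$. With $y=1-x$,
$$s-j\le s\left(k_0y-\frac{Q(y)-2\gamma}{y}\right)\le Dy-\gamma s.$$
The event $\delta_v(S)>j$ implies $D-X<s-j$. Since $D\le2k_0s$, it therefore implies $X>D(x+\alpha)$, where $\alpha=\gamma/(2k_0)$.

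This is impossible if $x+\alpha\ge1$. Otherwise (8) gives the Chernoff bound $e^{-DK}$, where $K$ is the relative entropy of a Bernoulli variable of mean $x+\alpha$ with respect to one of mean $x$. By Pinsker's inequality and the bound $\ln2$ on binary entropy,
$$K\ge\max\{2\alpha^2,\ \alpha\ln(1/x)-\ln2\}\ge\alpha'\ln(e/x)$$
for some $\alpha'>0$ depending only on $\alpha$. The left side of (9) is thus at most $1+(x/e)^{\alpha's-3/\gamma}$. This is at most $1+x/d$ once $\alpha's\ge3/\gamma+1+\ln d$. ∎

### Maximum flow scheduler

**Proof of Lemma 3.** Build a network as follows. The source has an arc of capacity $s$ to each head. A head has a unit arc to a private node for each distinct stripe of its video. That node has unbounded arcs to the boxes storing the stripe. Box $i$ has an arc to the sink of capacity $u_is-\ell_i$, which is nonnegative by (3).

Among the cuts whose source side contains exactly the boxes of $S$, the cheapest has capacity
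$$\sum_{i\in S}(u_is-\ell_i)+\sum_{v\in R}(s-\delta_v(S))\ge s|R|.$$
So some flow saturates all heads.

Now restore the capacities $u_is$. Add a node for each link, with an arc of capacity $L$ from the source and unbounded arcs to its eligible boxes. The previous flow and the fractional assignment together saturate the source. All finite capacities are integers, so an integral flow does too.

This flow defines a bipartite multigraph between demands and boxes. Links have degree $L$, heads have degree $cL$, and box $i$ has degree at most $u_icL$. Split each head into $c$ vertices of degree $L$, one per channel. Split box $i$ into $u_ic$ vertices of degree at most $L$. By König's edge-colouring theorem, the edges decompose into $L$ matchings. Use one matching in each round of the period. ∎

### Swarm timetable

**Proof of Lemma 4.** Put $\lambda=uc-2\beta>\max\{c,\mu\}$ and $\eta=\min\{\beta,\xi/(us)\}$. For a positive integer $H$, let
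$$g=\lfloor\lambda^H\rfloor,\qquad h_0=H+\lceil\log_c(1/\eta)\rceil+4.$$
Let $h$ be the least multiple of $L$ with $h\ge h_0+L$, and let $M=2\nu h^2\mu^h$. Since $\lambda>\mu$, we can choose $H$ so that
$$g\ge2c(M+1)/\eta.\tag{10}$$
Set $\Delta=2h$.

*Step 1: forwarding inside a group.* Consider a group of $p\le g$ viewers. Give each member $c$ tokens, line up the tokens member by member, and cut the line into $c$ runs of length $p$. The *weight* of a member on channel $i$ is its number of tokens in run $i$.

Fix a channel. Let $F\le p/c$ be the number of members of weight $c$. At most two other members have positive weight. Raise the weight of $\lfloor\eta F\rfloor$ of these $F$ members to $\lambda$. A raised member has no weight on other channels. Summed over all channels, every member therefore has weight $c$, except for at most $\eta p$ members of weight $\lambda$.

On the fixed channel, list the members by nonincreasing weight, and let $W(N)$ be the total weight of the first $N$. Define the nondecreasing sequence
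$$N_1=1,\qquad N_{l+1}=\min\{p,\ 1+\lfloor W(N_l)\rfloor\}.$$
We claim that $N_{h_0}=p$.

- While $N_l\le\eta F$, we have $N_{l+1}\ge\min\{p,\lambda N_l\}$. Since $p\le\lambda^H$, it follows that $N_{H+1}>\eta F$.
- While $N_l\le F$, we have $N_{l+1}\ge\min\{p,cN_l\}$. So $\lceil\log_c(1/\eta)\rceil$ further steps reach at least $F$.
- Positive weights are at least 1, so two more steps include all members of positive weight. Their total weight is at least $p$, so one last step reaches $p$.

The *lag* of the member in position $r$ is the least $l$ with $N_l\ge r$. Packets of this channel *enter* the group at its first member. A member of lag $l\ge2$ receives each packet $l-1$ rounds after it enters, through an *inner link*. All members of smaller lag are eligible for that link.

There are $N_{l+1}-1\le W(N_l)$ inner links of lag at most $l+1$. Hence the inner links can be assigned fractionally, by increasing lag, within the weights. They use a total weight of $p-1$ on each channel. Over all channels, the group has unused weight at least $c$.

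*Step 2: cohorts.* For each multiple $\tau$ of $h$, the boxes requesting $v$ in rounds $(\tau-h,\tau]$, if any, form a *cohort*. Split a cohort of size $p_\tau$ into $\lceil p_\tau/g\rceil$ groups of size at most $g$, and call one of them its *main* group. During the period $(\tau+jL,\tau+(j+1)L]$, a set of $s$ packets determining block $j$ enters each group, one packet per channel and round. The cohort is *active* in these periods, which cover $(\tau,\tau+T]$.

By Step 1, all members know block $j$ by the end of round $\tau+jL+h$. Their requests came after round $\tau-h$, so they meet their deadlines.

We count the inner links and weights of a cohort throughout $(\tau,\tau+T+h]$. Successive requests of a box are at least $T+2h$ rounds apart, so its intervals are disjoint. Each channel thus belongs to at most one demand, and each box carries the weights of at most one group.

*Step 3: feeding the groups.* Fix a period $(t,t+L]$ and a video $v$. For an active cohort $\tau$, write $t=\tau+jL$. Let $P_\tau$ be the set of boxes that requested $v$ in $(\tau-h-T,\tau-h]$, so that $|P_\tau|=f(\tau-h)$. This set has three properties.

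- Its boxes can supply block $j$ throughout the period. They know it by round $(\tau-h)+jL+h=t$, and they keep it beyond round $(\tau-h-T)+\Delta+jL+T=t+h$.
- It contains every earlier active cohort $\tau'$ of $v$, because $\tau'>t-T\ge\tau-T$.
- It satisfies $p_\tau\le M\max\{1,|P_\tau|\}$. Indeed, by (1), each round of $(\tau-h,\tau]$ has at most $\mu^h(|P_\tau|+h\nu)$ requests.

The $c$ entry channels of the main group of the oldest active cohort form the head of $v$. The entry channels of all other active groups are links carrying the plain packets of their block. Assign those of each other main group to the unused weight of the main group of the preceding active cohort.

It remains to feed the groups that are not main. Give each box of $\bigcup_\tau P_\tau$ an additional budget of $\eta/2$ links for $v$, and treat the active cohorts from oldest to newest. If cohort $\tau$ has such a group, then $p_\tau>g\ge M$, so $P_\tau$ is nonempty. The number of these entry links, over all active cohorts up to and including $\tau$, is at most
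$$\frac cg\big(|P_\tau|+p_\tau\big)\le\frac{c(M+1)}g|P_\tau|\le\frac\eta2|P_\tau|$$
by (10). So enough budget remains in $P_\tau$ when cohort $\tau$ is treated.

*Step 4: loads.* A box receives a budget for $v$ only if it requested $v$ in $(t-2T-h,t]$. It makes at most two requests in that interval, so its budgets total at most $\eta$. Its weight is at most $\lambda$, and at most $\eta n$ boxes have weight above $c$. Therefore
$$\ell_i\le L(\lambda+\eta)\le us-\beta L$$
and
$$\ell(S)\le L\big(c|S|+\eta n+(\lambda-c)\eta n\big)\le s|S|+\eta usn\le s|S|+\xi n.$$
This proves (4). ∎
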